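\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\Large \bf Distributed Coverage Control of Constant-Speed Unicycle Robots with Arbitrarily Long Inter-Event Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-wing aircraft cover a region by circling the centroids of a Voronoi partition. Zhou et al.\ proposed a Zeno-free event-triggered controller for this task, but we show that its inter-event times can be arbitrarily small. We design a distributed controller for which the user prescribes the minimum inter-event times. They may exceed the orbital period, differ between robots, and grow at any rate. The orbit centers nevertheless stay in the region and converge to the set of centroidal Voronoi configurations, while the turn rates are piecewise constant and remain in an arbitrarily narrow band. We assume a convex polygon, a density bounded above and away from zero, distinct interior initial centers, an exact unicycle model, and access to the latest broadcast of each Voronoi neighbor. A self-triggered version with constant dwell times converges to a single configuration if the density is analytic, and converges exponentially if it has a nondegenerate limit point.
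\end{abstract}

\section{Introduction}

Coverage control asks a team of robots to spread over a region so that every point is served by a nearby sensor. Cort\'es et al.\ \cite{cortes} treated single integrators, synchronously and asynchronously, by moving each robot toward the centroid of its Voronoi cell. For long surveillance missions fixed-wing aircraft are attractive. They cannot stop, and are commonly modeled as unicycles with constant forward speed.

For this model, Liu et al.\ \cite{liu2017} steer the center of each robot's nominal orbit, called its virtual center, to the centroid. The later work \cite{liu2025} enforces confinement and input constraints through a modified cost and a saturated gradient law. Both controllers run in continuous time.

Triggered implementations reduce the load on radios and actuators. For single integrators, a self-triggered algorithm is given in \cite{nowzari2012} and an asynchronous broadcasting algorithm in \cite{ajina}. For constant-speed unicycles, the main theorem of Zhou, Kong, Sosnowski, Liu and Hirche \cite[Theorem~1]{zhou} states that an event-triggered version of the law in \cite{liu2017} converges to the centroidal set without Zeno behavior. That trigger needs continuous measurements, and its bound on the inter-event times decays with time. Proposition~\ref{prop:nodwell} below shows that no uniform bound holds for it in general. Recently, Zhu et al.\ \cite{zhu} regulated the \emph{average} update period of a centrally coordinated predictive coverage controller. They do not prescribe a minimum for individual intervals, and they leave stability and asynchronous updates for future work.

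In this work we keep the robot model and the objective of \cite{zhou}, and replace its feedback law and trigger. Theorem~\ref{thm:event} strengthens the exclusion of Zeno behavior to \emph{any prescribed sequence} of dwell times, for measurement, transmission and actuation alike. No upper bound on inter-event times and no relation between the event rates of different robots is needed. The theorem also gives confinement of the virtual centers, input constraints, and a convergence estimate whose constant is the same for all schedules. Theorem~\ref{thm:self} adds rates in time for constant dwell times and, for analytic densities, a single limit. Both results use Assumptions~\ref{as:data} and~\ref{as:com}: a density bounded above and away from zero, distinct interior initial centers, and access to the neighbors' latest messages.

Several ingredients have precedents. Our robots announce where their virtual centers will be, in the spirit of the promises of \cite{nowzari2016}. Centroid references are separated from their tracking in \cite{carron}, and transfers between loiter circles appear in \cite{shriwastav}. Comparing a robot's residual with those of others is a Southwell-type rule \cite{facchinei,wolfson}. Lemma~\ref{lem:inv} is a counterpart, for partial and asynchronous steps, of the nondegeneracy theorem for Lloyd's algorithm in \cite{ejr}. The single limit is obtained by the \L ojasiewicz method \cite{absil}, which was applied to Lloyd's algorithm in \cite{portales}. The main new ingredients are the trigger \eqref{eq:trigger} and its analysis under unbounded asynchrony.

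Section~II fixes the model and the problem. Section~III gives the algorithms and the two theorems, Section~IV works through an example, and Section~V concludes. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Statement}

\subsection{Notation}

We identify the plane with $\mathbb{C}$ and write $i=\sqrt{-1}$, $\langle x,x'\rangle=\mathbf{Re}(\bar x x')$ and $\|x\|=\langle x,x\rangle^{1/2}$. The region $Q$ is a compact convex polygon with nonempty interior and diameter $D$. We denote by $w$ the least distance from a vertex of $Q$ to the line of an edge not containing that vertex.

\subsection{Locational Optimization}

The \emph{clearance} $d(P)$ of $P=(p_1,\dots,p_n)\in Q^n$ is the least of the numbers $\dist(p_k,\partial Q)$ and $\|p_k-p_j\|$, $j\ne k$. Given a positive density $\Phi$, the coverage cost is
\begin{equation*}
H(P)=\int_Q\min_k\|q-p_k\|^2\,\Phi(q)\,dq .
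\end{equation*}
For $d(P)>0$, the Voronoi cells, masses and centroids are
\begin{gather*}
V_k=\{q\in Q:\|q-p_k\|\le\|q-p_j\|\ \text{for all } j\},\\
M_k=\int_{V_k}\Phi\,dq,\qquad C_k=\frac1{M_k}\int_{V_k}q\,\Phi\,dq .
\end{gather*}
The neighbor set $N_k$ consists of those $j\ne k$ for which $V_j\cap V_k$ has positive length. The neighbors' positions and $p_k$ determine $V_k$. On $\{d>0\}$ the cost is $C^1$, and \cite{cortes}
\begin{equation}\label{eq:grad}
\partial H/\partial p_k=2M_k(p_k-C_k).
\end{equation}
Define the \emph{residuals} and the centroidal set by
\begin{gather*}
g_k(P)=\|C_k(P)-p_k\|,\qquad g=\max_k g_k\le D,\\
\mathcal C=\{P: d(P)>0,\ g(P)=0\}.
\end{gather*}
We call $P^*\in\mathcal C$ \emph{nondegenerate} if $g(P)\ge c\|P-P^*\|$ near $P^*$ for some $c>0$. By \eqref{eq:grad}, this holds if $H$ has a nonsingular Hessian at $P^*$.

\subsection{Unicycle Model with Constant Speed}

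Robot $k$ has position $r_k$, heading $\theta_k$ and a fixed speed $v_k>0$, which may depend on $k$. Its only input is the turn rate $u_k$:
\begin{equation}\label{eq:model}
\dot r_k=v_ke^{i\theta_k},\qquad \dot\theta_k=u_k .
\end{equation}
Fix a nominal turn rate $\omega_0>0$ and put $\rho_k=v_k/\omega_0$. As in \cite{liu2017,zhou}, the virtual center is $z_k=r_k+i\rho_ke^{i\theta_k}$, so that
\begin{equation}\label{eq:center}
\dot z_k=(v_k-\rho_ku_k)e^{i\theta_k}.
\end{equation}
Under $u_k=\omega_0$ the point $z_k$ is at rest and the robot circles it. We write $Z=(z_1,\dots,z_n)$.

\subsection{Problem Statement}

\begin{assumption}\label{as:data}
The density is measurable, with $0<\Phi_-\le\Phi\le\Phi_+<\infty$. The initial virtual centers are distinct interior points of $Q$, so $d_0:=d(Z(0))>0$.
\end{assumption}

\begin{assumption}\label{as:com}
Each robot knows $Q$ and $\Phi$. At each of its events it has, from each current Voronoi neighbor, the latest message broadcast strictly before that event, and it knows when that message was sent.
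\end{assumption}

Neighbors will be taken with respect to the announced waypoints defined in Section~III. Assumption~\ref{as:com} holds, for example, on a shared channel without delay. We do not study neighbor discovery.

We seek inputs with $\dist(Z(t),\mathcal C)\to0$ and $u_k(t)\to\omega_0$, subject to three requirements:
\begin{enumerate}
\item A robot measures and transmits only at its own events, and uses only its neighbors' messages.
\item Events, and likewise input changes, are separated by dwell times chosen by the user.
\item The virtual centers stay in $Q$, and $(1-\varepsilon_k)\omega_0\le u_k\le\omega_0$ for given $\varepsilon_k\in(0,1)$.
\end{enumerate}

The scheme of \cite{zhou} fails the second requirement. With $\chi_k=\langle z_k-C_k(Z),v_ke^{i\theta_k}\rangle$, it applies $u_k=\omega_0(1+\gamma\hat\chi_k)$, where $\hat\chi_k$ is the last sample of $\chi_k$. It resamples when
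\begin{equation}\label{eq:old}
|\hat\chi_k-\chi_k|=\sigma|\chi_k|+e^{-\alpha t}.
\end{equation}

\begin{proposition}\label{prop:nodwell}
Let $n=1$ and $\sigma,\alpha\in(0,1)$, and let $z_1(0)$ differ from the centroid of $Q$. For every sufficiently small $\gamma>0$, the inter-event times generated by \eqref{eq:old} have infimum zero.
\end{proposition}

Our stability analysis rests on two geometric lemmas, valid under Assumption~\ref{as:data}. A \emph{relaxed Lloyd step} replaces each $p_k$ by $p_k+\lambda_k(C_k(P)-p_k)$, with arbitrary $\lambda_k\in[0,1]$.

\begin{lemma}\label{lem:inv}
Every configuration obtained from $Z(0)$ by finitely many relaxed Lloyd steps has clearance at least
\begin{equation*}
d_*=\eta^{3n}\,\frac{w}{2D}\min\Big\{d_0,\frac w2\Big\},\qquad \eta=\frac{\Phi_-}{6\Phi_+}.
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:pert}
For $d>0$ there is $L=L(Q,\Phi_\pm,n,d)$ with the following properties. Let $P,P'$ have clearance at least $d$, and put $\delta_j=\|p_j'-p_j\|$.

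(a) $|g_k(P')-g_k(P)|\le L\max_j\delta_j$.

(b) If $\delta_j=0$ for all $j\in N_k(P)\cup\{k\}$, then $|g_k(P')-g_k(P)|\le L\sum_j\delta_j^2$.
\end{lemma}

These three statements are proved in the Appendix.

\begin{remark}
As in \cite{zhou}, we do not treat collisions between vehicles, which may be assigned different altitudes.
\end{remark}

\section{Problem Analysis and Algorithm Framework}

\subsection{Event-Triggered Controller Design}

Long holding times are possible because a constant input moves the virtual center on a small circle. Additional full turns do not change the outcome.

\begin{lemma}\label{lem:arc}
Let $\Delta\in\mathbb C\setminus\{0\}$, let $J$ be a positive odd integer, and suppose $ie^{i\theta_k(t')}=\Delta/\|\Delta\|$. From time $t'$, hold
\begin{equation}\label{eq:input}
u_k=\frac{v_k}{\rho_k+\|\Delta\|/2}
\end{equation}
for a time $J\pi/u_k$. Then $z_k$ stays on the circle with diameter $[z_k(t'),z_k(t')+\Delta]$ and ends at $z_k(t')+\Delta$.
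\end{lemma}

\begin{proof}
Here $v_k-\rho_ku_k=u_k\|\Delta\|/2$, so \eqref{eq:center} integrates to
$z_k(t)=z_k(t')+\frac12\Delta-\frac12\|\Delta\|\,ie^{i\theta_k(t)}$.
At the end, $e^{i\theta_k}=-e^{i\theta_k(t')}$.
\end{proof}

Robot $k$ keeps a \emph{waypoint} $y_k$, the point at which $z_k$ will rest after its current maneuver. Initially $y_k=z_k(0)$. All cells, neighbors and residuals in the algorithm refer to $Y=(y_1,\dots,y_n)$, which we take right-continuous in time. Since $y_k$ changes only at events of robot $k$, its last announced value is always exact.

At time $t_0^k=0$, robot $k$ sets $u_k=\omega_0$ and broadcasts $(y_k,\hat g_k)$ with $\hat g_k=0$. At each event $t_l^k$, $l\ge1$, it evaluates
\begin{equation}\label{eq:trigger}
f_k=\underbrace{g_k(Y)}_{\text{residual}}-\underbrace{\sigma\max_{j\in N_k}\max\{\hat g_j,\ell_{kj}\}}_{\text{threshold}},
\end{equation}
using the values just before the event. Here $\sigma\in(0,1)$, $\hat g_j$ is the residual last announced by robot $j$, and $\ell_{kj}$ is the total length of the steps that $y_k$ has taken since that announcement. An empty maximum is zero. The term $\ell_{kj}$ prevents a robot from drifting by many small steps while a neighbor is silent. The term $\hat g_j$ makes it yield to a neighbor with a much larger residual.

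If $f_k>0$, the waypoint takes the step
\begin{equation}\label{eq:step}
\begin{split}
\Delta_k&=\delta_k\,(C_k(Y)-y_k)/g_k(Y),\\
\delta_k&=\min\{g_k(Y),\ \tfrac12\dist(y_k,\partial Q),\ 2\varepsilon_k\rho_k\},
\end{split}
\end{equation}
and the robot follows it by Lemma~\ref{lem:arc}. Algorithm~\ref{alg} gives the details. Its switching times are computed at the event from the measured heading.

\begin{algorithm}
\caption{Robot $k$ at the event $t_l^k$, $l\ge1$}\label{alg}
\KwData{own state, neighbors' latest messages, dwell time $T_l^k$}
\KwResult{one broadcast, and the input until the next event}
Compute $f_k$ and set $\hat g_k\leftarrow g_k(Y)$\;
\eIf{$f_k>0$}{
 Set $y_k\leftarrow y_k+\Delta_k$ and broadcast $(y_k,\hat g_k)$\;
 Let $J$ be the least odd integer $\ge\omega_0T_l^k/\pi$\;
 Keep $u_k=\omega_0$ until $ie^{i\theta_k}=\Delta_k/\delta_k$\;
 Hold \eqref{eq:input}, with $\Delta=\Delta_k$, for a time $J\pi/u_k$\;
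 Return to $u_k=\omega_0$, and call this time $\bar t_l^k$\;
}{
 Broadcast $(y_k,\hat g_k)$, keep $u_k=\omega_0$, set $\bar t_l^k=t_l^k$\;
}
\end{algorithm}

The dwell times $T_l^k$ are any numbers with $\inf_lT_l^k>0$, and they may be chosen online. With $\bar t_0^k=0$, the next event may occur at \emph{any} time satisfying
\begin{equation}\label{eq:schedule}
\bar t_l^k+T_l^k\le t_{l+1}^k<\infty .
\end{equation}
Events of different robots may coincide.

Since the schedule is arbitrary, we measure progress in rounds. Put $\mathcal T_0=0$, and let $\mathcal T_{m+1}$ be the first time such that every robot has an event in $(\mathcal T_m,\mathcal T_{m+1}]$. These events form round $m$. Define
\begin{gather*}
R_m=\max_{\mathcal T_m\le t<\mathcal T_{m+1}}g(Y(t)),\\
\Sigma_m=\sum_{m'\ge m}R_{m'}^2,\qquad H_m=H(Y(\mathcal T_m)).
\end{gather*}

\begin{theorem}\label{thm:event}
Let $n$ robots \eqref{eq:model} run Algorithm~\ref{alg} under Assumptions~\ref{as:data} and~\ref{as:com}, with any $\sigma,\varepsilon_k\in(0,1)$, any dwell times with $\inf_lT_l^k>0$, and any event times satisfying \eqref{eq:schedule}.

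(a) \emph{Dwell time.} We have $t_{l+1}^k-t_l^k\ge T_l^k$. The input $u_k$ changes at most twice in $[t_l^k,t_{l+1}^k)$, and each new value is held for at least $T_l^k$.

(b) \emph{Constraints.} At all times $(1-\varepsilon_k)\omega_0\le u_k\le\omega_0$, $z_k\in Q$ and $\dist(z_k,\partial Q)\ge d_*/2$.

(c) \emph{Convergence.} As $t\to\infty$, we have $\dist(Z,\mathcal C)\to0$, $z_k-C_k(Z)\to0$ and $u_k\to\omega_0$. Moreover $H(Z)$ tends to a limit $H_\infty\le H(Z(0))$.

(d) \emph{Rate.} There is $K$, depending only on $Q$, $\Phi_\pm$, $n$, $d_0$, $\sigma$ and $\min_k\varepsilon_k\rho_k$, such that
\begin{equation}\label{eq:tail}
\Sigma_m\le K(H_m-H_\infty)\qquad(m\ge0).
\end{equation}
For $m\ge1$ and $\mathcal T_m\le t<\mathcal T_{m+1}$,
\begin{equation}\label{eq:track}
\|z_k(t)-y_k(t)\|\le\max\{R_{m-1},R_m\}.
\end{equation}

(e) If $Z$ has a nondegenerate limit point $P^*$, then $\sup_{t\ge\mathcal T_m}\|Z(t)-P^*\|$ tends to zero geometrically in $m$.
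\end{theorem}

\begin{proof}
The proof is given in Appendix~C.
\end{proof}

By \eqref{eq:tail}, the residual exceeds $\epsilon$ in at most $KH(Z(0))/\epsilon^2$ rounds, whatever the schedule. Our values of $1/d_*$ and $K$ are exponentially large in $n$, but the algorithm uses neither of them.

\begin{remark}
Suppose that time-stamped messages are delayed by at most $\bar\tau$ and that the robots share a clock. Postpone every event to a multiple of a fixed period longer than $\bar\tau$. Then Assumption~\ref{as:com} and \eqref{eq:schedule} hold, so Theorem~\ref{thm:event} applies for every $\bar\tau$.
\end{remark}

\subsection{Self-Triggered Controller Design}

Now fix constants $T_l^k=T_k>0$ and take the earliest admissible event,
\begin{equation}\label{eq:self}
t_{l+1}^k=\bar t_l^k+T_k .
\end{equation}
This time is known exactly at $t_l^k$. If a step is taken, then $\bar t_l^k=t_l^k+\varphi/\omega_0+J\pi/u_k$, where $u_k$ is given by \eqref{eq:input} and $\varphi\in[0,2\pi)$ is the counterclockwise angle from $ie^{i\theta_k(t_l^k)}$ to $\Delta_k$.

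\begin{theorem}\label{thm:self}
Under Assumptions~\ref{as:data} and~\ref{as:com}, run Algorithm~\ref{alg} with the rule \eqref{eq:self}, and put $\bar T=3\max_kT_k+6\pi/\omega_0$. Then all conclusions of Theorem~\ref{thm:event} hold, $T_k\le t_{l+1}^k-t_l^k\le\bar T$, and
\begin{equation*}
\int_0^\infty g(Y(t))^2\,dt\le K\bar T H(Z(0)).
\end{equation*}
If $Z$ has a nondegenerate limit point, it converges to that point exponentially in $t$. If $\Phi$ is real analytic on a neighborhood of $Q$, then, with no nondegeneracy assumption, $\|Z(t)-P^*\|=O(t^{-a})$ for some $P^*\in\mathcal C$ and $a>0$.
\end{theorem}

\begin{proof}
\textit{1) Timing:} Alignment takes less than $2\pi/\omega_0$. Since $u_k\ge\omega_0/2$ and $J\pi\le\omega_0T_k+2\pi$, the arc takes at most $2T_k+4\pi/\omega_0$. Hence inter-event times, and therefore rounds, last at most $\bar T$. The integral bound and the exponential rate follow from Theorem~\ref{thm:event}(d) and~(e). Also, a robot has at most $B=1+\bar T/\min_kT_k$ events per round.

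\textit{2) Single limit:} Let $\Phi$ be analytic. The bounded open set $U=\{d>0\}$ splits into finitely many semialgebraic pieces on which the vertices of all cells are rational functions of $P$. On each piece, $H$ is a finite sum of integrals of $\|q-p_k\|^2\Phi$ over oriented triangles $(p_k,x,x')$, where $x,x'$ are consecutive vertices of $V_k$. Pulling back to a fixed triangle shows that such an integral is analytic in $(p_k,x,x')$ near $Q^3$. Thus $H$ is globally subanalytic.

We use the \L ojasiewicz inequality in the following form \cite{kurdyka}. If $F$ is $C^1$ and globally subanalytic on a bounded open set, then there are $c>0$ and $\vartheta<1$ such that $\|\nabla F\|\ge c|F|^\vartheta$ wherever $|F|$ is positive and sufficiently small. We may take $\vartheta>1/2$.

If some $\Sigma_m=0$, the waypoints stop in $\mathcal C$ and we are done. Otherwise, apply the inequality to $F=H-H_\infty$ at $Y(\mathcal T_m)$. With \eqref{eq:grad} and \eqref{eq:tail}, it gives $\Sigma_m^\vartheta\le c_1R_m$ for large $m$. Therefore
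\begin{equation*}
R_m=\frac{\Sigma_m-\Sigma_{m+1}}{R_m}\le\frac{c_1}{1-\vartheta}\big(\Sigma_m^{1-\vartheta}-\Sigma_{m+1}^{1-\vartheta}\big).
\end{equation*}
A waypoint travels at most $BR_m$ in round $m$. So $Y$ converges to some $P^*\in\mathcal C$, with error $O(\Sigma_m^{1-\vartheta})$ after time $\mathcal T_m$. Finally, $\Sigma_m-\Sigma_{m+1}\ge c_1^{-2}\Sigma_m^{2\vartheta}$ and convexity give
\begin{equation*}
\Sigma_{m+1}^{1-2\vartheta}-\Sigma_m^{1-2\vartheta}\ge(2\vartheta-1)c_1^{-2}.
\end{equation*}
Hence $\Sigma_m=O(m^{-1/(2\vartheta-1)})$. The claim follows from \eqref{eq:track} and $\mathcal T_m\le m\bar T$.
\end{proof}

\section{Worked Example}

This section evaluates the design for the parameters of the experiment in \cite{zhou}. The figures are calculated, not measured.

\subsection{Setup}

Four robots cover a $4.0\,\mathrm m\times2.8\,\mathrm m$ rectangle with $\Phi=1$, $v_k=0.16\,\mathrm{m/s}$ and $\omega_0=0.536\,\mathrm{rad/s}$. One orbit takes about $11.7\,\mathrm s$. We use \eqref{eq:self} with $T_k=60\,\mathrm s$ and $\varepsilon_k=0.2$, starting from any distinct interior virtual centers.

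\subsection{Results}

Here $J=11$, steps are shorter than $0.12\,\mathrm m$, and the turn rate stays between $0.446$ and $0.536\,\mathrm{rad/s}$. Each robot broadcasts at most once per minute and changes its input at most once per minute. By Theorem~\ref{thm:self}, $Z$ converges to one centroidal configuration.

One candidate is the $2\times2$ grid, whose cells have width $a=2\,\mathrm m$ and height $b=1.4\,\mathrm m$. Split perturbations by their parity under the two reflections of $Q$, and let one generator move by $(\xi,\zeta)$. Even parity leaves the corresponding bisector fixed. To first order, odd parity across the vertical axis moves that generator's centroid by $(\xi/2,\ \zeta b^2/(6a^2))$, and odd parity across the horizontal axis adds $(\xi a^2/(6b^2),\ \zeta/2)$. The derivative of the centroid map thus has eigenvalues between $0$ and $1/2+a^2/(6b^2)\approx0.84$. The grid is therefore nondegenerate, and every run that converges to it does so exponentially.

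\section{Conclusion}

Under Assumptions~\ref{as:data} and~\ref{as:com}, constant-speed unicycles can approach the centroidal set however rarely and unevenly they communicate and steer, provided that no robot falls silent forever. Confinement of the virtual centers and a narrow band of turn rates can be enforced at the same time. The limit points are critical points of the coverage cost, and we do not claim that they are minima. Wind, message loss and delays without a shared clock remain to be studied.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:inv}}

Fix a sequence of relaxed Lloyd steps from $Z(0)$. Clearance stays positive, because $p_k$ and $C_k$ are interior to $V_k$. If $h$ is affine and nonnegative on $V_k$, then
\begin{equation}\label{eq:cent}
h(C_k)\ge2\eta\max_{V_k}h .
\end{equation}
This is a weighted form of Minkowski's centroid inequality. To see it, let $q^*$ maximize $h$ on $V_k$. For $s\in[0,1]$, the part of $V_k$ where $h\ge sh(q^*)$ contains $sq^*+(1-s)V_k$, and so has area fraction at least $(1-s)^2$. The unweighted mean of $h$ is therefore at least $h(q^*)/3$. The weighted mean is at least $\Phi_-/\Phi_+$ times the unweighted one.

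\textit{1) A barrier:} Let $h\ge0$ on $Q$ be affine with unit gradient $\nu$, and let $0<a\le d_0$. Suppose that every generator $p$ occurring in the sequence satisfies
\begin{equation}\label{eq:ray}
h(p)<a\ \Longrightarrow\ p+(a-h(p))\nu\in Q .
\end{equation}
We claim that, along the sequence, every nonempty $S\subset\{1,\dots,n\}$ satisfies
\begin{equation}\label{eq:bar}
\max_{k\in S}h(p_k)\ge a\eta^{n+1-|S|}.
\end{equation}
In particular, $h(p_k)\ge a\eta^n$ for all $k$.

Initially $h(p_k)\ge d_0$, so \eqref{eq:bar} holds. Assume it for all $S$ before a step. Fix $S$, put $A=a\eta^{n-|S|}$, and let $k\in S$ maximize $h(p_k)$. We show that $\max_{V_k}h\ge A/2$. This is clear if $h(p_k)\ge A/2$. Otherwise the point $q=p_k+(A/2-h(p_k))\nu$ lies in $Q$ by \eqref{eq:ray}. For $j\in S$,
\begin{equation*}
\|q-p_j\|\ge h(q)-h(p_j)\ge\|q-p_k\|.
\end{equation*}
For $j\notin S$, \eqref{eq:bar} applied to $S\cup\{j\}$ gives $h(p_j)\ge A$, so $\|q-p_j\|\ge A/2\ge\|q-p_k\|$. Thus $q\in V_k$ and $h(q)=A/2$.

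Now $h(C_k)\ge\eta A$ by \eqref{eq:cent}, and $h(p_k)\ge\eta A$ by \eqref{eq:bar}. The same bound holds on the segment $[p_k,C_k]$, which proves \eqref{eq:bar} after the step.

\textit{2) Vertices:} At a vertex of $Q$, let $h_1,h_2$ be the inward signed distances to the two incident edge lines, with gradients $\nu_1,\nu_2$. Take $h=(h_1+h_2)/\|\nu_1+\nu_2\|$ and $a=a_0:=\min\{d_0,w/2\}$. All other vertices have $h\ge w/2$, so $Q$ agrees with the cone $\{h_1,h_2\ge0\}$ on $\{h\le a_0\}$. Since $\nu$ points into this cone, \eqref{eq:ray} holds. All generators therefore stay at distance at least $a_1=\eta^na_0$ from the vertices.

\textit{3) Edges:} Let $h$ be the inward signed distance to an edge line, and take $a=a_2:=wa_1/(2D)\le a_1/2$. If \eqref{eq:ray} failed, the ray from $p$ in direction $\nu$ would meet another edge at a point $x$ with $h(x)<a_2$ and $\|x-p\|\le a_1/2$. Then $x$ is at distance at least $a_1/2$ from both ends of that edge. One end has $h\ge w$ and the other has $h\ge0$, so $h(x)\ge wa_1/(2D)=a_2$, a contradiction. All generators therefore stay at distance at least $a_3=\eta^na_2$ from $\partial Q$.

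\textit{4) Pairs:} We prove by a similar induction that
\begin{equation}\label{eq:diam}
\operatorname{diam}\{p_k:k\in S\}\ge a_3\eta^{n+1-|S|}\qquad(|S|\ge2).
\end{equation}
This holds initially. Fix $S$, put $A=a_3\eta^{n-|S|}$, and let $p_k,p_{k'}$ realize the diameter. Let $h$ be the signed distance to their bisector, positive at $p_k$, with gradient $\nu$. Then $h\ge0$ on $V_k$ and $h(p_k)\ge\eta A/2$.

We show that $\max_{V_k}h\ge A/4$. This is clear if $\|p_k-p_{k'}\|\ge A/2$. Otherwise take $q=p_k+A\nu/4$, which lies in $Q$ by part~3. For $j\in S$ we have $\langle p_j-p_k,\nu\rangle\le0$. For $j\notin S$, \eqref{eq:diam} applied to $S\cup\{j\}$ gives $\|p_j-p_k\|\ge A/2$. In both cases $\|q-p_j\|\ge A/4$, so $q\in V_k$.

By \eqref{eq:cent}, $h\ge\eta A/2$ on $[p_k,C_k]$. By symmetry, $h\le-\eta A/2$ on $[p_{k'},C_{k'}]$. So \eqref{eq:diam} survives the step. Since $d_*=\eta^na_3$, the case $|S|=2$ completes the proof. \hfill$\square$

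\subsection*{B. Proof of Lemma~\ref{lem:pert}}

Primes refer to $P'$. Each cell contains a disc of radius $d/2$, and
\begin{equation*}
M_k'(C_k'-C_k)=\int_{V_k'}(q-C_k)\Phi\,dq-\int_{V_k}(q-C_k)\Phi\,dq .
\end{equation*}
So $\|C_k'-C_k\|$ is at most a constant times the area of the symmetric difference of $V_k$ and $V_k'$. It suffices to bound this area.

(a) Put $\delta=\max_j\delta_j$. The affine function $\|q-p_k\|^2-\|q-p_j\|^2$ has gradient of norm at least $2d$. It changes by at most $4D\delta$ on $Q$ when $P$ is replaced by $P'$. The symmetric difference thus lies in $n-1$ strips of width $4D\delta/d$, and has area at most $4nD^2\delta/d$.

(b) Place the origin at $p_k$ and write $x^\circ=2x/\|x\|^2$. Then $\|q\|\le\|q-x\|$ is equivalent to $\langle q,x^\circ\rangle\le1$, and
\begin{equation}\label{eq:inversion}
\|x_1^\circ-x_2^\circ\|=\frac{2\|x_1-x_2\|}{\|x_1\|\,\|x_2\|}.
\end{equation}
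The neighbors do not move, so $V_k'\subset V_k$. By \eqref{eq:inversion}, $V_k\setminus V_k'$ is covered by the caps
\begin{equation*}
W_j=\{q\in V_k:\langle q,p_j^\circ\rangle\ge1-\epsilon_j\},\qquad\epsilon_j=2D\delta_j/d^2,
\end{equation*}
with $j\notin N_k\cup\{k\}$.

Every edge of $V_k$ lies on a line $\langle q,x^\circ\rangle=1$, where $x$ is a neighbor's position or the mirror image of $p_k$ in an edge line of $Q$. In both cases $d\le\|x\|\le2D$. Also $\|x-p_j\|\ge d$, because $j$ is not a neighbor and mirror images lie outside $Q$. So $\beta=x^\circ-p_j^\circ$ has $\|\beta\|\ge d/D^2$.

Let $q,q'\in W_j$ lie on this edge. Then $\langle q,\beta\rangle$ and $\langle q',\beta\rangle$ belong to $[0,\epsilon_j]$. The line is at distance at least $d/2$ from the origin. Computing the determinant in a frame aligned with $\beta$ gives
\begin{equation*}
\frac d2\|q-q'\|\le|\det(q,q')|\le\frac{2D\epsilon_j}{\|\beta\|}\le\frac{2D^3\epsilon_j}{d}.
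\end{equation*}
All sides of the convex polygon $W_j$, except at most one, lie on edges of $V_k$ and so have length $O(\delta_j)$. Their number is bounded in terms of $n$ and $Q$. Hence $W_j$ has diameter $O(\delta_j)$ and area $O(\delta_j^2)$. \hfill$\square$

\subsection*{C. Proof of Theorem~\ref{thm:event}}

We first analyze the waypoints and then turn to the timing and the constraints.

\textit{1) Stability analysis:} By \eqref{eq:schedule}, the distinct positive event times form a sequence $\tau_0<\tau_1<\cdots$ tending to infinity. Let $Y^s$ be the waypoint configuration just before $\tau_s$, with residuals $g_j^s$ and neighbor sets $N_j^s$. Put $\delta_j^s=\|y_j^{s+1}-y_j^s\|$, and let $I_m$ be the set of indices $s$ in round $m$. Then $R_m=\max_{s\in I_m}g(Y^s)$.

Each transition is a relaxed Lloyd step, so $d(Y^s)\ge d_*$ by Lemma~\ref{lem:inv}. All masses are thus at least $\mu=\pi\Phi_-d_*^2/4$. By \eqref{eq:step}, a robot $j$ that steps at $\tau_s$ has
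\begin{equation}\label{eq:lambda}
\lambda g_j^s\le\delta_j^s\le g_j^s,\quad
\lambda=\frac1D\min\Big\{\frac{d_*}2,\ 2\min_k\varepsilon_k\rho_k\Big\}.
\end{equation}
Evaluating the cost of $Y^{s+1}$ on the cells of $Y^s$ gives
\begin{equation}\label{eq:descent}
\begin{split}
H(Y^s)-H(Y^{s+1})&\ge\sum_jM_j\big[(g_j^s)^2-(g_j^s-\delta_j^s)^2\big]\\
&\ge\mu\sum_j(\delta_j^s)^2 .
\end{split}
\end{equation}
Hence $H(Y^s)$ decreases to a limit $H_\infty\ge0$.

For any $k$, split a transition by first moving only the robots outside $N_k^s\cup\{k\}$. This is itself a relaxed Lloyd step, so the intermediate configuration has clearance at least $d_*$. The two parts of Lemma~\ref{lem:pert} give
\begin{equation}\label{eq:drift}
|g_k^{s+1}-g_k^s|\le L\sum_{j\in N_k^s\cup\{k\}}\delta_j^s+L\sum_j(\delta_j^s)^2 .
\end{equation}

Let $E_m$ be the sum of $(\delta_j^s)^2$ over all $j$ and all $s\in I_m\cup\dots\cup I_{m+3}$. Fix $c>0$ so small that
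\begin{equation}\label{eq:c}
c\le\lambda\sigma^{3/2},\qquad L\Big(\frac{2nc}{\lambda\sigma}+c^2D\Big)\le1-\sqrt\sigma .
\end{equation}
The key estimate is
\begin{equation}\label{eq:key}
R_m^2\le\max\{c^{-2}E_m,\ \sigma R_{m+2}^2,\ \sigma R_{m+3}^2\}.
\end{equation}
To prove it, write $R=R_m$ and assume $E_m<c^2R^2$. By \eqref{eq:lambda}, whenever a robot $j$ steps at an index $s$ in these four rounds,
\begin{equation}\label{eq:small}
\delta_j^s<cR,\qquad g_j^s<cR/\lambda\le\sigma^{3/2}R .
\end{equation}
Choose $a\in I_m$ and $k$ with $g_k^a=R$. Let $b\ge a$ be the first index at which robot $k$ has an event. Then $b\in I_m\cup I_{m+1}$.

\textbf{Step 1: neighbors move little while robot $k$ is silent.}
Fix $j\ne k$. Let $s$ be the last index in $[a,b]$, if there is one, at which $j$ steps while belonging to $N_k^s$. The message from $k$ used at $\tau_s$ was sent before $\tau_a$. Since $f_j>0$,
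\begin{equation*}
\sum_{s'=a}^{s-1}\delta_j^{s'}\le\ell_{jk}<\frac{g_j^s}{\sigma}<\frac{cR}{\lambda\sigma}.
\end{equation*}
Adding the step at $s$ and summing over $j$ yields
\begin{equation}\label{eq:silent}
\sum_{s=a}^{b}\sum_{j\in N_k^s}\delta_j^s\le\frac{2ncR}{\lambda\sigma}.
\end{equation}

\textbf{Step 2: the residual of robot $k$ stays large.}
We show by induction that every $s\ge b$ in the four rounds has three properties: $g_k^s\ge\sqrt\sigma R$; robot $k$ does not step at $\tau_s$; and, if $s>b$, no member of $N_k^s$ steps at $\tau_s$.

Assume them for all indices in $[b,s)$. Sum \eqref{eq:drift} from $a$ to $s-1$. The only nonzero linear terms are among those in \eqref{eq:silent}, and the squares sum to at most $E_m\le c^2DR$. So \eqref{eq:c} gives $g_k^s\ge\sqrt\sigma R$. By \eqref{eq:small}, robot $k$ does not step. If $s>b$, its last announced residual is $g_k^{s'}$ for some $s'\in[b,s)$, and so is at least $\sqrt\sigma R$. By \eqref{eq:trigger}, a stepping neighbor would have residual above $\sigma^{3/2}R$, which \eqref{eq:small} excludes.

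\textbf{Step 3: a larger residual must appear.}
Take an event $s\in I_{m+3}$ of robot $k$. Every robot broadcast in round $m+2$, so all messages used at $\tau_s$ come from rounds $m+2$ and $m+3$. Robot $k$ has not stepped since $\tau_a$, so all $\ell_{kj}$ vanish. It does not step at $\tau_s$ either, so $f_k\le0$. Hence
\begin{equation*}
\sqrt\sigma R\le g_k^s\le\sigma\max_{j\in N_k^s}\hat g_j\le\sigma\max\{R_{m+2},R_{m+3}\}.
\end{equation*}
This proves \eqref{eq:key}.

Now iterate \eqref{eq:key} until its first alternative applies. Each earlier use advances the index by at most three and gains a factor $\sigma$. If the iteration never stops, then $R_m=0$, because residuals are at most $D$. In either case,
\begin{equation*}
R_m^2\le c^{-2}\sum_{m'\ge m}\sigma^{(m'-m)/3}E_{m'} .
\end{equation*}
By \eqref{eq:descent}, $\sum_{m'\ge m}E_{m'}\le4(H_m-H_\infty)/\mu$. Summation gives \eqref{eq:tail} with
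\begin{equation*}
K=\frac{4}{\mu c^2(1-\sigma^{1/3})}.
\end{equation*}

By Lemma~\ref{lem:arc} and induction on $l$, we have $z_k=y_k$ on $[\bar t_l^k,t_{l+1}^k)$. At every time, $\|z_k-y_k\|$ is at most the length $\delta_k$ of the step taken at the latest event of robot $k$, with $\delta_k=0$ if none was taken. For $\mathcal T_m\le t<\mathcal T_{m+1}$ and $m\ge1$, that event lies in round $m-1$ or $m$. This proves \eqref{eq:track} and completes~(d).

In particular, $g(Y(t))\to0$ and $Z-Y\to0$. The function $g$ is Lipschitz on the compact set $\{d\ge d_*/2\}$, which contains $Y(t)$ always and $Z(t)$ eventually. So $g(Z)\to0$, all limit points of $Z$ lie in $\mathcal C$, and $H(Z)\to H_\infty$. From \eqref{eq:input},
\begin{equation}\label{eq:ubound}
0\le\omega_0-u_k\le\omega_0\delta_k/(2\rho_k),
\end{equation}
so $u_k\to\omega_0$. This proves (c).

For (e), the steps tend to zero, so the limit set of the bounded sequence $(Y^s)$ is connected. It lies in $\mathcal C$ and contains $P^*$, which is isolated in $\mathcal C$. Thus $Y^s\to P^*$. Near $P^*$, \eqref{eq:grad} and Lemma~\ref{lem:pert}(a) give $\|\nabla H(P)\|=O(\|P-P^*\|)$. Hence
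\begin{equation*}
H(P)-H(P^*)=O(\|P-P^*\|^2)=O(g(P)^2).
\end{equation*}
By \eqref{eq:tail}, there is $c_2>1$ with $\Sigma_m\le c_2R_m^2=c_2(\Sigma_m-\Sigma_{m+1})$ for large $m$. So $\Sigma_m$ and $R_m$ decay geometrically. Nondegeneracy and \eqref{eq:track} give (e).

\textit{2) Dwell time and constraints:} The bound on $t_{l+1}^k-t_l^k$ follows from \eqref{eq:schedule}. The input changes only at the two ends of an arc. The arc lasts $J\pi/u_k\ge J\pi/\omega_0\ge T_l^k$. The value $\omega_0$ that follows is held at least until $t_{l+1}^k\ge\bar t_l^k+T_l^k$. This proves (a).

The input bound in (b) follows from \eqref{eq:ubound} and $\delta_k\le2\varepsilon_k\rho_k$. During a maneuver, $z_k$ stays within $\delta_k$ of the previous waypoint. By \eqref{eq:step}, this is at most half the distance from that waypoint to $\partial Q$, and that distance is at least $d_*$. This proves (b). \hfill$\square$

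\subsection*{D. Proof of Proposition~\ref{prop:nodwell}}

Drop the index $k$. Suppose that all inter-event times are at least $2\tau$, where $0<\tau\le1/\omega_0$. Then the solution is global and
\begin{equation}\label{eq:oldineq}
|\hat\chi-\chi|\le\sigma|\chi|+e^{-\alpha t}\qquad(t\ge0).
\end{equation}
The centroid $C$ is fixed, and $x=z-C$ obeys $\dot x=-\gamma v\hat\chi e^{i\theta}$. From
\begin{equation*}
\langle x,\dot x\rangle=-\gamma\chi\hat\chi\le\gamma v\|x\|e^{-\alpha t}
\end{equation*}
we get $\|x\|\le\|x(0)\|+\gamma v/\alpha$. Also $|\hat\chi|\le2v\|x\|+e^{-\alpha t}$, so $\|\dot x\|\le\kappa\|x\|+\gamma ve^{-\alpha t}$ with $\kappa=2\gamma v^2$. For small $\gamma$ we have $\kappa<\alpha$ and
\begin{equation*}
e^{\kappa t}\|x(t)\|\ge\|x(0)\|-\frac{\gamma v}{\alpha-\kappa}\ge\frac{\|x(0)\|}2 .
\end{equation*}
The angle $\psi=\theta-\arg x$ therefore satisfies
\begin{equation*}
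|\dot\psi-\omega_0|\le\gamma\omega_0|\hat\chi|+\kappa+\frac{2\gamma v}{\|x(0)\|}\le\frac{\omega_0}2
\end{equation*}
for small $\gamma$. None of these conditions on $\gamma$ involves $\tau$.

It follows that $\chi=v\|x\|\cos\psi$ has arbitrarily large zeros $t^*$. The holding interval containing $t^*$ also contains one of the times $t'=t^*\pm\tau$. There $|\cos\psi(t')|\ge\sin(\omega_0\tau/2)$, so $|\chi(t')|\ge c_3e^{-\kappa t^*}$ with $c_3>0$ independent of $t^*$. On the other hand, \eqref{eq:oldineq} at $t^*$ gives $|\hat\chi|\le e^{-\alpha t^*}$, and \eqref{eq:oldineq} at $t'$ then gives
\begin{equation*}
(1-\sigma)|\chi(t')|\le(1+e^{\alpha\tau})e^{-\alpha t^*}.
\end{equation*}
Since $\kappa<\alpha$, these bounds contradict each other for large $t^*$. \hfill$\square$

\end{document}
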